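\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\w}{\mathrm{w}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{On the Gilbert--Varshamov Bound for Systematic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, at any given relative distance $0<\delta<1/2$, the asymptotic Gilbert--Varshamov bound is tight for all binary codes if and only if it is tight for systematic binary codes. More precisely, if a sufficiently long binary code exceeds the Gilbert--Varshamov rate by $\varepsilon$, then a systematic code of the same length, also of relative distance at least $\delta$, exceeds it by $c(\delta)\varepsilon^2$. Tightness is also shown to be equivalent to a statement on decoding random errors. Over an alphabet of any size $q$, not necessarily a prime power, we construct systematic codes of rate $1-\delta-O(q^{-19/80})$, which beat the bound when $\delta$ is fixed and $q$ is large.
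\end{abstract}

\section{Introduction}

This article asks whether systematic codes can obey a bound that unrestricted codes violate.

Bellini \cite{Bel} proved that the Griesmer bound for linear codes extends to systematic codes of small distance. Further cases, and systematic counterexamples, were found in \cite{BGMS,GMS}. Alderson \cite{Ald} showed that for $d\le q^2$ the systematic hypothesis is not needed. Other bounds that exploit an information set appear in \cite{BGS}.

We study the same question for the Gilbert--Varshamov bound. Write $R_q(\delta)$ for the Gilbert--Varshamov rate at relative distance $\delta$. Write $\sigma_q(\delta)$ and $\alpha_q(\delta)$ for the best asymptotic rates of systematic and of unrestricted codes. A well-known conjecture, often attributed to Goppa, says that $\alpha_2=R_2$. The improvements of the binary bound in \cite{JV} for unrestricted codes and in \cite{GZ,YZ} for linear codes are polynomial in the length, so they do not affect the rate. Our main result (Theorem \ref{main} and Corollary \ref{cormain}) is that for $0<\delta<1/2$
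$$
c(\delta)\,\bigl(\alpha_2(\delta)-R_2(\delta)\bigr)^2\ \le\ \sigma_2(\delta)-R_2(\delta)\ \le\ \alpha_2(\delta)-R_2(\delta),
$$
with an explicit $c(\delta)>0$. Hence a proof of the conjecture for systematic codes proves it for all codes, and a counterexample yields a systematic counterexample at the same $\delta$.

The two obvious ways of making a code systematic lose too much for this purpose. Writing the message in front of each word increases the length by a constant factor. Passing to a systematic subcode amounts to bounding the Vapnik--Chervonenkis dimension of the code from below. This is the closest earlier work \cite{Hau,GKM,HWS}, and its guarantees lose a constant fraction of the rate. We instead extract a subcode whose Hamming balls overlap heavily and whose words are determined by few coordinates. We then build a new code from random translates of it.

We prove two further results. Theorem \ref{bsc} shows that $\alpha_2(\delta)=R_2(\delta)$ exactly when all long binary codes of relative distance at least $\delta$ correct random errors at every error rate below $\delta$. Corollary \ref{corlarge} shows that $\sigma_q(\delta)>R_q(\delta)$ for fixed $\delta$ and every sufficiently large integer $q$. For linear codes over fields of square order this is due to Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ}. For unrestricted codes over arbitrary alphabets it goes back to Zinoviev and Litsyn \cite{ZL}.

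We do not decide the conjecture and we do not prove $\sigma_2=\alpha_2$. The equivalences are proved only for $q=2$, and our systematic codes are in general nonlinear.

\section{The Gilbert--Varshamov Bound}

Fix an alphabet $A$ of size $q\ge2$ and a number $0<\delta<1-1/q$. We write $\w$ for the Hamming weight and $\dist$ for the Hamming distance. A \emph{$\delta$-code} of length $n$ is a nonempty set $C\subseteq A^n$ whose distinct words are at distance at least $\delta n$. Its rate is $\frac1n\log_q|C|$.

Once $k$ is chosen, we split a word as $x=(\bar x,\tilde x)$, where $\bar x$ consists of the first $k$ symbols. The code $C$ is \emph{systematic of dimension $k$} if $x\mapsto\bar x$ is a bijection from $C$ onto $A^k$. Let $\alpha_q(\delta)$ be the upper limit, as $n\to\infty$, of the largest rate of a $\delta$-code of length $n$. Define $\sigma_q(\delta)$ in the same way using systematic $\delta$-codes. Put
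$$
h_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta),\qquad R_q(\delta)=1-h_q(\delta).
$$

\begin{theorem}[Gilbert--Varshamov bound \cite{Gil,Var}]\label{gv}
We have $\alpha_q(\delta)\ge R_q(\delta)$. If $q$ is a prime power, this rate is achieved by linear codes, so that $\alpha_q(\delta)\ge\sigma_q(\delta)\ge R_q(\delta)$.
\end{theorem}

In Sections \ref{secbin} and \ref{secbsc} we have $A=\F_2$, the number $0<\delta<1/2$ is fixed, and logarithms and entropies are in base $2$. There we abbreviate
$$
h=h_2(\delta),\qquad R=1-h,\qquad \lambda=\log\frac{1-\delta}{\delta},\qquad \kappa=\min\Bigl\{\frac14,\frac1{8\lambda^2}\Bigr\}.
$$
We let $B=\{e\in\F_2^n:\w(e)<\delta n\}$. We let $N\in\F_2^n$ be a random word with independent bits, each equal to $1$ with probability $\delta$.

\begin{lemma}\label{count}
For every $T\subseteq\F_2^n$ we have $|T\cap B|\le 2^{hn}\Pr(N\in T)$.
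\end{lemma}
\begin{proof}
If $e\in B$, then $\Pr(N=e)=\delta^{\w(e)}(1-\delta)^{n-\w(e)}\ge2^{-hn}$, because $\delta<1/2$.
\end{proof}

We use McDiarmid's inequality \cite{McD} in the following form. If flipping one bit of the argument changes $F:\F_2^n\to\mathbb R$ by at most $L$, then for $t\ge0$
\begin{equation}\label{mcd}
\Pr\bigl(F(N)\ge\E F(N)+t\bigr)\le\exp\Bigl(-\frac{2t^2}{nL^2}\Bigr),
\end{equation}
and the same holds for $-F$.

For a set $S$ of coordinates, $x_S$ is the restriction of $x$ to $S$, and $C_S=\{x_S:x\in C\}$. We say that $S$ \emph{separates} $C$ if $|C_S|=|C|$. With $X$ uniform on a binary code $C$ and independent of $N$, we put
$$
H_S(C)=H(X_S),\qquad I(C)=I(X;X+N)=H(X+N)-hn.
$$

\section{The case of large $q$}

We start from an algebraic geometry code over a field slightly larger than the alphabet. We give up a few information symbols, and use the resulting freedom to force all check symbols into the alphabet, for every message. The tool is truncated inclusion--exclusion under limited independence, as in \cite{EGLNV}.

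\begin{theorem}\label{large}
Let $q\ge2$ be an integer and let $\ell$ be a prime power with $\ell^2\ge q$. Then
$$
\sigma_q(\delta)\ge1-\delta-\frac2{\ell-1}-4\Bigl(1-\frac q{\ell^2}\Bigr).
$$
\end{theorem}
\begin{proof}
Put $\zeta=1-q/\ell^2$ and regard $A$ as a subset of $\F_{\ell^2}$. We may assume that the right-hand side is positive, so $\zeta<1/4$.

By \cite{TVZ,GS} there are smooth, projective, absolutely irreducible curves over $\F_{\ell^2}$, of genus $g$ and with distinct rational points $P_0,\dots,P_n$, such that $n\to\infty$ and $g/n\to1/(\ell-1)$. Let $d=\lceil\delta n\rceil$. Let $D$ be the linear code obtained by evaluating the Riemann--Roch space of $(n-d)P_0$ at $P_1,\dots,P_n$. A nonzero function in this space has at most $n-d$ zeros, so $D$ has distance at least $d$. By the Riemann--Roch theorem, the projection of $D$ on any $n-d-2g+1$ coordinates is onto.

Let $t$ be the least odd integer with $t\ge4\zeta n$. Put $k=n-d-2g+1-t$, which is positive for large $n$, and put $r=n-k$. Fix $u\in A^k$ and choose $x$ uniformly among the words of $D$ with $\bar x=u$. Any $t$ of the $r$ symbols of $\tilde x$ are independent and uniform, and each lies outside $A$ with probability $\zeta$. We apply the Bonferroni inequalities first to these $r$ events, and then to $r$ fully independent events of probability $\zeta$:
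$$
\Pr(\tilde x\in A^r)\ \ge\ \sum_{j=0}^t(-1)^j\binom rj\zeta^j\ \ge\ (1-\zeta)^r-\binom r{t+1}\zeta^{t+1}.
$$
The last expression is positive. Indeed, $(e/4)^4<1/4$ and $4^{-\zeta}\le1-\zeta$ for $0\le\zeta\le1/2$, so
$$
\binom r{t+1}\zeta^{t+1}\le\Bigl(\frac{e\zeta n}{t+1}\Bigr)^{t+1}\le\Bigl(\frac e4\Bigr)^{t+1}<\Bigl(\frac e4\Bigr)^{4\zeta n}\le4^{-\zeta n}\le(1-\zeta)^r.
$$
Thus every $u\in A^k$ extends to a word of $D\cap A^n$. One such word for each $u$ gives a systematic $\delta$-code over $A$, and $k/n$ tends to the stated value.
\end{proof}

\begin{corollary}\label{corlarge}
We have $\sigma_q(\delta)\ge1-\delta-O(q^{-19/80})$, with an absolute implied constant. In particular, for each $0<\delta<1$, we have $\sigma_q(\delta)>R_q(\delta)$ for all sufficiently large integers $q$.
\end{corollary}
\begin{proof}
By \cite{BHP}, the interval $[y-y^{21/40},y]$ contains a prime for all large $y$. So there is a prime $\ell$ with $\sqrt q\le\ell\le\sqrt q+O(q^{21/80})$, and then $1-q/\ell^2=O(q^{-19/80})$. Theorem \ref{large} gives the first claim. The second follows because $R_q(\delta)=1-\delta-h_2(\delta)/\log_2q+O(1/q)$.
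\end{proof}

\section{The case $q=2$}\label{secbin}

Here nothing is known about the given code except its size and distance. The first lemma is a version of Gilbert's greedy construction that places a whole translate of a code $K$ at each step. Its second hypothesis ensures that no message is left without a codeword.

\begin{lemma}\label{transl}
Let $n=k+r$ and $b=n+2$. Let $K\subseteq\F_2^n$ be a $\delta$-code separated by the first $k$ coordinates, and put $U=K+B$. Suppose that
\begin{enumerate}
\item[(i)] $|U|\le 2^r|K|/(36b)$;
\item[(ii)] $|\{y\in U:\bar y=u\}|\le2^r/(2b)$ for every $u\in\F_2^k$.
\end{enumerate}
Then there is a systematic $\delta$-code of length $n$ and dimension $k$.
\end{lemma}
\begin{proof}
Put $\pi=|K|/2^k\le1$ and $T=\lceil2b/\pi\rceil\le3b/\pi$. Choose $v_1,\dots,v_T\in\F_2^n$ independently and uniformly. At step $i$, accept those words of $K+v_i$ that lie in none of the sets $U+v_j$ with $j<i$.

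The accepted words form a $\delta$-code. Two words accepted at the same step lie in one translate of $K$. A word accepted at step $i$ is at distance at least $\delta n$ from all of $K+v_j$ for $j<i$.

Fix $u\in\F_2^k$ and let $\Phi=\{u\}\times\F_2^r$. Let $\xi_i$ be the fraction of $\Phi$ covered by $U+v_i$. The $\xi_i$ are independent, and $0\le2b\xi_i\le1$ by (ii). By (i),
$$
\sum_{i=1}^T\E\xi_i=\frac{T|U|}{2^n}\le\frac{3b|U|}{2^r|K|}\le\frac1{12}.
$$
Since $4^z\le1+3z$ on $[0,1]$, Markov's inequality gives
$$
\Pr\Bigl(\sum_{i=1}^T\xi_i>\frac12\Bigr)\le4^{-b}\prod_{i=1}^T(1+6b\,\E\xi_i)\le4^{-b}e^{b/2}\le2^{-b}.
$$

Let $\mathcal E_i$ be the event that $\xi_1+\dots+\xi_i\le1/2$ and that no word of $\Phi$ is accepted in the first $i$ steps. Then $\mathcal E_i\subseteq\mathcal E_{i-1}$. Condition on values of $v_1,\dots,v_{i-1}$ for which $\mathcal E_{i-1}$ holds. At least $2^{r-1}$ words of $\Phi$ are still uncovered, and each belongs to $K+v_i$ with probability $|K|/2^n$. These events are disjoint, because a translate of $K$ meets $\Phi$ at most once. So step $i$ accepts a word of $\Phi$ with probability at least $\pi/2$. Hence
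$$
\Pr(\mathcal E_T)\le(1-\pi/2)^T\le e^{-b}\le2^{-b}.
$$

Altogether, $\Phi$ contains no accepted word with probability at most $2^{1-b}<2^{-k}$. Therefore, for some choice of the $v_i$, every $u\in\F_2^k$ extends to an accepted word. Keep one such word for each $u$.
\end{proof}

When $K$ is a single word, Lemma \ref{transl} gives the rate $R$. To do better we need $|K+B|$ to be exponentially smaller than $2^{hn}|K|$. The next lemma derives this from an entropy inequality. Passing from entropies to sizes of sets by concentration is in the tradition of \cite{AGK}.

\begin{lemma}\label{overlap}
Let $C\subseteq\F_2^n$, let $S$ be a set of coordinates, and let $0<\theta\le1$. If $H_S(C)\ge I(C)+\theta n$, then there is a nonempty $K\subseteq C$, separated by $S$, with
$$
|K+B|\le\frac{9n}\theta\,2^{(h-\kappa\theta^2)n}\,|K|.
$$
\end{lemma}
\begin{proof}
Let $X$ be uniform on $C$ and put $F(y)=-\log\Pr(X+N=y)$. Flipping a bit of $y$ changes each probability $\Pr(x+N=y)$ by a factor $2^{\pm\lambda}$, so it changes $F(y)$ by at most $\lambda$. For $x\in C$ put
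$$
D(x)=\E F(x+N)-hn,\qquad J(x)=-\log\Pr(X_S=x_S).
$$
The number $D(x)$ is the relative entropy of the law of $x+N$ with respect to the law of $X+N$. The second law is at least $1/|C|$ times the first, so $0\le D(x)\le n$. Also $0\le J(x)\le n$.

We have $\E D(X)=I(C)$ and $\E J(X)=H_S(C)$. Thus $J(X)-D(X)$ is at most $n$ and has mean at least $\theta n$. It is therefore at least $\theta n/2$ with probability at least $\theta/2$. Since $\lceil D(x)\rceil$ takes at most $n+1\le2n$ values, there are an integer $a$ and a set $C'\subseteq C$ with $\Pr(X\in C')\ge\theta/(4n)$ such that
$$
D(x)\le a,\qquad J(x)\ge a-1+\theta n/2\qquad\text{for all }x\in C'.
$$
Form $K$ by keeping one word of $C'$ for each element of $C'_S$. Each such element is taken by $X_S$ with probability at most $2^{1-a-\theta n/2}$, so
$$
|K|\ge\frac\theta{8n}\,2^{a+\theta n/2}.
$$

Let $G=\{y:F(y)\le hn+a+\theta n/4\}$. Since $\sum_y2^{-F(y)}=1$,
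$$
|G|\le2^{hn+a+\theta n/4}\le\frac{8n}\theta\,2^{(h-\theta/4)n}|K|.
$$
For $x\in K$ we have $\E F(x+N)\le hn+a$. So Lemma \ref{count} and \eqref{mcd} give
$$
|(x+B)\setminus G|\le2^{hn}\Pr(x+N\notin G)\le2^{hn}\exp\Bigl(-\frac{\theta^2n}{8\lambda^2}\Bigr).
$$
The claim follows from $|K+B|\le|G|+\sum_{x\in K}|(x+B)\setminus G|$ and the definition of $\kappa$.
\end{proof}

If $S$ is somewhat smaller than the information set we want, hypothesis (ii) of Lemma \ref{transl} follows as well.

\begin{proposition}\label{crit}
Let $0<\gamma<R$ and $\eta=\kappa\delta^2\gamma^2/2$, and let $n$ be sufficiently large in terms of $\delta$ and $\gamma$. Suppose that a $\delta$-code $C\subseteq\F_2^n$ and a set $S$ of coordinates satisfy
$$
|S|\le(R-\gamma)n,\qquad H_S(C)\ge I(C)+\delta\gamma n.
$$
Then there is a systematic $\delta$-code of length $n$ and dimension at least $(R+\eta)n$.
\end{proposition}
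\begin{proof}
Put $k=\lceil(R+\eta)n\rceil$ and $r=n-k$. Then $r\ge(h-\eta)n-1>0$, since $\eta<\delta<h$. Permute the coordinates so that $S$ lies among the first $k$. Note that $k-|S|\ge\gamma n$.

Lemma \ref{overlap} with $\theta=\delta\gamma$ gives a $\delta$-code $K$, separated by $S$, such that $U=K+B$ satisfies
$$
|U|\le\frac{9n}{\delta\gamma}\,2^{(h-2\eta)n}|K|.
$$
For large $n$ this implies hypothesis (i) of Lemma \ref{transl}.

For (ii), fix $u\in\F_2^k$ and put $M=\{u+\bar x:x\in K\}\subseteq\F_2^k$. A word $y\in U$ with $\bar y=u$ has the form $x+e$ with $x\in K$, $e\in B$ and $\bar e=u+\bar x\in M$. The word $e$ determines $\bar x$, hence $x$, hence $y$. So by Lemma \ref{count} the number of such $y$ is at most
$$
|\{e\in B:\bar e\in M\}|\le2^{hn}\Pr(\bar N\in M).
$$
The set $S$ separates $M$. Given $N_S$, there is therefore at most one value of the other $k-|S|$ bits of $\bar N$ for which $\bar N\in M$. It follows that
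$$
\Pr(\bar N\in M)\le(1-\delta)^{\gamma n}\le2^{-\delta\gamma n}\le2^{-2\eta n}.
$$
So (ii) holds for large $n$, and Lemma \ref{transl} applies.
\end{proof}

It remains to find $C$ and $S$. We use the known fact that the binary erasure channel is more capable, in the sense of K\"orner and Marton \cite{KM}, than the binary symmetric channel of the same capacity (see \cite{Nair}). This is the step that needs $q=2$. We include the proof.

\begin{lemma}\label{capable}
Suppose that the words of $C\subseteq\F_2^n$ all agree outside the first $m$ coordinates. Then $I(C)\le Rm$, and there is a set $S$ with $|S|\le Rm+1$ and $H_S(C)\ge I(C)-\sqrt m$.
\end{lemma}
\begin{proof}
Let $X$ be uniform on $C$ and $Y=X+N$. The constant coordinates carry no information, so $I(C)=I(X;Y_1,\dots,Y_m)\le m-hm=Rm$.

For $0\le p\le1/2$, the quantity $h_2(p(1-\delta)+(1-p)\delta)$ is a convex function of $h_2(p)$; this is the convexity in Mrs.~Gerber's lemma \cite{WZ}. It equals $h$ when $h_2(p)=0$ and $1$ when $h_2(p)=1$. Using also the symmetry $p\mapsto1-p$, we get
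\begin{equation}\label{gerber}
h_2\bigl(p(1-\delta)+(1-p)\delta\bigr)-h\le R\,h_2(p)\qquad(0\le p\le1).
\end{equation}

Let $T\subseteq\{1,\dots,m\}$ contain each element independently with probability $R$, independently of $X$ and $N$. Let $Z_i=X_i$ if $i\in T$, and let $Z_i$ be an erasure symbol otherwise. Put $V_i=(Z_1,\dots,Z_{i-1},Y_{i+1},\dots,Y_m)$. Applying \eqref{gerber} to the law of $X_i$ given each value of $V_i$, we obtain
$$
I(X;Y_i\mid V_i)=H(Y_i\mid V_i)-h\le R\,H(X_i\mid V_i)=I(X;Z_i\mid V_i).
$$
Hence $I(X;V_i,Y_i)\le I(X;V_i,Z_i)$. Chaining these inequalities for $i=1,\dots,m$ gives
$$
I(C)\le I(X;Z_1,\dots,Z_m)=\E_T\,H_T(C).
$$
If $|T|>\lceil Rm\rceil$, delete elements of $T$ until $\lceil Rm\rceil$ remain. Each deletion costs at most one bit of entropy, and the expected number of deletions is at most $\sqrt{\operatorname{Var}|T|}\le\sqrt m$. Some outcome gives the required set $S$.
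\end{proof}

Lemma \ref{capable} gives no surplus over $I(C)$. The minimum distance provides one, through a Plotkin-type count similar to the conditional variance estimate in \cite{Hau}.

\begin{lemma}\label{growth}
Let $C\subseteq\F_2^n$ be a $\delta$-code and suppose that $|C_S|\le|C|/2$. Then some coordinate $i$ satisfies $H_{S\cup\{i\}}(C)\ge H_S(C)+\delta$.
\end{lemma}
\begin{proof}
Let $X$ be uniform on $C$, and choose $X'$ uniformly among the words of $C$ that agree with $X$ on $S$. Then $\Pr(X=X')=|C_S|/|C|\le1/2$, so $\E\,\dist(X,X')\ge\delta n/2$. Given $X_S$, the words $X$ and $X'$ are independent and identically distributed. Since $h_2(p)\ge4p(1-p)$,
$$
\sum_{i=1}^nH(X_i\mid X_S)\ge2\sum_{i=1}^n\Pr(X_i\ne X_i')\ge\delta n.
$$
So one of the terms on the left is at least $\delta$.
\end{proof}

\begin{theorem}\label{main}
Let $0<\delta<1/2$ and $c(\delta)=\kappa\delta^2R^2/50$. For every $\varepsilon>0$ there is $n_0=n_0(\delta,\varepsilon)$ with the following property. If $n\ge n_0$ and there is a binary $\delta$-code of length $n$ with at least $2^{(R+\varepsilon)n}$ words, then there is a systematic binary $\delta$-code of length $n$ and dimension at least $(R+c(\delta)\varepsilon^2)n$.
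\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1$. Put
$$
s=\lceil\varepsilon n/2\rceil,\qquad m=n-s,\qquad t=\lfloor R\varepsilon n/4\rfloor,\qquad\gamma=R\varepsilon/5.
$$
Sort the words of the given code by their last $s$ bits, and let $C$ be a largest class. We keep the constant bits, so $C$ is a $\delta$-code of length $n$, and
$$
\log|C|\ge(R+\varepsilon/2)n-1.
$$

Start from the set $S$ given by Lemma \ref{capable}. While $|C_S|\le|C|/2$, add to $S$ a coordinate given by Lemma \ref{growth}, but stop after at most $t$ additions. For large $n$ the final set satisfies
$$
|S|\le Rm+1+t\le Rn-R\varepsilon n/4+1\le(R-\gamma)n.
$$
There are two cases.
\begin{enumerate}
\item All $t$ additions were made. Then, for large $n$,
$$
H_S(C)-I(C)\ge\delta t-\sqrt n\ge\delta\gamma n.
$$
\item The process stopped earlier, so $|C_S|>|C|/2$. Form $C'\subseteq C$ by keeping one word for each element of $C_S$. Then $H_S(C')=\log|C'|\ge\log|C|-1$, while $I(C')\le Rm\le Rn$ by Lemma \ref{capable}. Hence, for large $n$,
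$$
H_S(C')-I(C')\ge\varepsilon n/2-2\ge\delta\gamma n.
$$
\end{enumerate}
Apply Proposition \ref{crit} to $C$ in the first case and to $C'$ in the second. It gives the theorem, because $\eta=\kappa\delta^2\gamma^2/2=c(\delta)\varepsilon^2$.
\end{proof}

\begin{corollary}\label{cormain}
For every $0<\delta<1/2$,
$$
\sigma_2(\delta)\ge R_2(\delta)+c(\delta)\bigl(\alpha_2(\delta)-R_2(\delta)\bigr)^2.
$$
In particular, $\alpha_2(\delta)=R_2(\delta)$ if and only if $\sigma_2(\delta)=R_2(\delta)$.
\end{corollary}
\begin{proof}
If $\alpha_2(\delta)=R$, use Theorem \ref{gv}. Otherwise take $0<\varepsilon<\alpha_2(\delta)-R$. The hypothesis of Theorem \ref{main} holds for infinitely many $n$, so $\sigma_2(\delta)\ge R+c(\delta)\varepsilon^2$. Now let $\varepsilon$ tend to $\alpha_2(\delta)-R$.
\end{proof}

\section{The case $q=2$ with random errors}\label{secbsc}

Let $N_p$ be defined like $N$, with $p$ in place of $\delta$. For $x\in C$, a \emph{decoding error} occurs if some other word of $C$ is at least as close to $x+N_p$ as $x$ is. Let $P(C,p)$ be the probability of this event, averaged over $x\in C$.

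The minimum distance of a $\delta$-code guarantees the correction of about $\delta n/2$ arbitrary errors. The next theorem says that the Gilbert--Varshamov bound is tight exactly when it also guarantees the correction of almost twice as many random errors. The proof uses the sharp threshold of the error probability for codes of large distance, a phenomenon studied in \cite{TZ}. We derive the form we need directly.

\begin{theorem}\label{bsc}
For $0<\delta<1/2$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha_2(\delta)=R_2(\delta)$.
\item[(b)] $\sigma_2(\delta)=R_2(\delta)$.
\item[(c)] For every $0<p<\delta$, the maximum of $P(C,p)$ over all binary $\delta$-codes $C$ of length $n$ tends to $0$ as $n\to\infty$.
\item[(d)] Statement (c) holds with the maximum taken over systematic $\delta$-codes only.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (d). If (d) holds, the converse to Shannon's coding theorem gives $\sigma_2(\delta)\le1-h_2(p)$ for every $p<\delta$, and (b) follows. By Corollary \ref{cormain}, (b) implies (a). It remains to show that (a) fails if (c) fails.

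Suppose then that there are $0<p<\delta$, $\theta>0$ and arbitrarily long $\delta$-codes $C$ with $P(C,p)\ge2\theta$. Let $K$ be the set of words of $C$ whose error probability is at least $\theta$. Then $|K|\ge\theta|C|$. Put $\rho=(\delta-p)/(1-p)$ and $\beta=\rho\delta/4$. Generate $N$ from $N_p$ by changing each $0$ to $1$ independently with probability $\rho$.

Fix $x\in K$ and let $F(e)$ be the distance from $x+e$ to $C$. Condition on a value of $N_p$ that causes a decoding error, with competing word $x'$. Let $T$ be the support of $x+x'$. Then $|T|\ge\delta n$, the word $N_p$ has at least $|T|/2$ ones on $T$, and
$$
F(N)\le\dist(x+N,x')=\w(N)+\bigl(|T|-2\w(N_T)\bigr).
$$
The bracketed term has conditional mean at most $-\rho|T|\le-4\beta n$ and conditional variance at most $n$. Unconditionally, $\w(N)$ has mean $\delta n$ and variance at most $n$. Two applications of Chebyshev's inequality give
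$$
\Pr\bigl(F(N)\le(\delta-3\beta)n\bigr)\ge\theta/2
$$
for large $n$, uniformly in $x\in K$.

Flipping one bit changes $F$ by at most $1$. So \eqref{mcd}, applied to $-F$, forces $\E F(N)\le(\delta-2\beta)n$ for large $n$. Applied to $F$, it then gives $\Pr(F(N)>(\delta-\beta)n)\le e^{-2\beta^2n}$. By Lemma \ref{count}, all but $2^{hn}e^{-2\beta^2n}$ words of $x+B$ lie within distance $(\delta-\beta)n$ of $C$. Therefore $U=K+B$ satisfies
$$
|U|\le|C|\,2^{h_2(\delta-\beta)n}+|K|\,2^{hn}e^{-2\beta^2n}\le|K|\,2^{(h-\beta')n}
$$
for large $n$, where $\beta'>0$ does not depend on $n$.

Now place translates of $K$ one after another and accept words as in the proof of Lemma \ref{transl}. If $j$ translates have been placed and $j|U|\le2^{n-1}$, then by averaging the next translate can be chosen so that at least half of its words are accepted. This can be done at least $2^{n-1}/|U|$ times. We obtain a $\delta$-code with at least
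$$
\frac{2^{n-2}|K|}{|U|}\ge2^{(R+\beta')n-2}
$$
words. Hence $\alpha_2(\delta)\ge R+\beta'$, and (a) fails.
\end{proof}

\end{document}
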